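# Local Backdoor Mitigation for Neural Networks from First-Order Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A model from an untrusted vendor can be accurate on random data and still contain an undetectable backdoor. *Local mitigation* uses a few black-box queries to make the prediction at **every** input essentially independent of the vendor's choices. It is known to be possible when the ground truth is close to a linear function or a polynomial, where one can interpolate along lines.

We obtain local mitigation, for Gaussian data in $\mathbb R^d$, when the ground truth is a neural network or another regular function of $m$ unknown linear projections. Suppressing parameters other than $d$, our results are as follows. 1) For Lipschitz scores, $O(1)$ queries suffice, even if the model is arbitrary on a constant fraction of inputs and errs by order $d^{-1/2}$ on the rest. 2) For piecewise-linear classifiers, $O(\log d)$ hard-label queries suffice, and an error rate of order $d^{-1/2}$ is tolerated. 3) The $\log d$ and both $d^{-1/2}$ thresholds are optimal, already for a single neuron.

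The method smooths the model at random points and measures the inner products of the resulting gradients with the suspicious input. It then evaluates the model at a fresh input with the same measurements.

## 1 Introduction

Training is often delegated to a party that the user does not control. That party can deliver a model which passes every accuracy test but gives chosen answers on chosen inputs. Goldwasser, Kim, Vaikuntanathan and Zamir [2] showed that such a backdoor can be computationally undetectable. Defenses that work without detection are therefore needed.

*Local mitigation*, introduced by Goldwasser, Shafer, Vafa and Vaikuntanathan [3], is such a defense. Given an arbitrary input $x$, a mitigator queries the suspect model a few times. It returns approximately a canonical value that depends only on the ground truth. The trigger may have any size or form, and the cost should be far below that of learning a new model.

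However, the local mitigators of [3] require a real-valued ground truth that is nearly linear or polynomial. This leaves open whether local mitigation is possible for neural networks, or for classifiers that reveal only a label. Ordinary randomized smoothing does not suffice. Its samples around a typical $x$ fall in a set of probability $e^{-\Omega(d)}$, which the vendor can overwrite at no visible cost.

We answer this question for Gaussian data, using an idea that Mohapatra et al. [1] developed for robustness certification. They showed that the gradient of a Gaussian-smoothed black box constrains its behavior far from the point of measurement. They also showed that scalar statistics of the gradient can be much cheaper to estimate than the gradient itself. We measure such statistics at random points, where the vendor has little influence. Our contributions are:

1. We give a general framework for local mitigation of functions of $m$ projections. It uses no labeled data, and its query complexity and running time are polynomial in $m$ (Theorem 1).
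2. For ReLU networks of known architecture, we make the tolerated error inverse polynomial in the network parameters as well (Theorem 2).
3. We design estimators of directional derivatives whose queries remain nearly Gaussian for every direction. One of them needs only $O(\log d)$ hard labels, with no margin or general-position assumption (Theorem 3).
4. We prove matching lower bounds in $d$ for scores and for piecewise-linear classifiers (Theorem 4).

## 2 Background and Related Works

### 2.1 Related Works

**Backdoor Defenses.** The closest work is [3], on which our security definition is modeled. Its local mitigators handle linear and polynomial ground truth on convex bodies, and it also gives global mitigators for Fourier-heavy functions. We treat richer ground truths under a different input distribution. To our knowledge, no local mitigator was known for neural networks or for hard-label halfspaces. Smoothing [5] protects against triggers that are small relative to the noise [2]. Christiano et al. [4] study randomly drawn triggers.

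**Gradients and Hidden Subspaces.** De, Mossel and Neeman [6, 7] test low-dimensional structure through inner products of smoothed gradients, without recovering the subspace. Their implicit projection is a precursor of our feature map, but their guarantees concern random inputs. Gradients are also used to recover the subspace explicitly [8, 9], at a cost polynomial in $d$.

**Borrowed Techniques.** Obtaining worst-case guarantees from individually random queries is the principle of self-correction and smooth decoding [10, 11]. Hiding small changes under noise comes from differential privacy [12]. Bisection to a decision boundary is standard in hard-label attacks [13]. We also use the Poincaré argument of [9], Kane's great-circle argument [14], and the leave-one-out argument for ridge leverage scores in [15].

### 2.2 Preliminaries and Notations

Inputs follow $\gamma=\mathcal N(0,I_d)$. The ground truth $h$ and the suspect model $f$ are measurable maps $\mathbb R^d\to[0,1]$. They are **$(\eta,\delta)$-close** if $\gamma(|f-h|>\delta)\le\eta$. We write $C$ for absolute constants and assume exact real arithmetic.

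**Definition 1.** A randomized oracle algorithm $M$ with output in $[0,1]$ is an **$(\varepsilon,\alpha)$-mitigator with tolerance $(\eta,\delta)$** for a class $\mathcal H$ if every $h\in\mathcal H$ has a function $h^\circ:\mathbb R^d\to[0,1]$ such that:

- *Accuracy:* $\mathbb E_{x\sim\gamma}|h^\circ(x)-h(x)|\le\varepsilon$.
- *Security:* for every $f$ that is $(\eta,\delta)$-close to $h$ and **every** $x\in\mathbb R^d$,
$$\Pr\big[|M^f(x)-h^\circ(x)|>\varepsilon\big]\le\alpha .$$

The vendor may choose $f$ and $x$ together. Even so, the rounded prediction equals that of $h^\circ$ with probability $1-\alpha$ whenever $|h^\circ(x)-\frac12|>\varepsilon$. By the triangle inequality, the actual labels need only be close to some $h\in\mathcal H$.

We say $h$ has **rank at most $m$** if it depends only on the projection of its input onto an unknown subspace $V$ of dimension at most $m$. For $S\ge1$, we consider three classes of such functions.

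**(I) Scores.** $h$ is $S$-Lipschitz.

**(II) Piecewise-linear classifiers.** $h$ is $\{0,1\}$-valued. For every affine map $T:\mathbb R^3\to\mathbb R^d$, the function $h\circ T$ is constant on each open cell of some arrangement of at most $S$ planes.

**(III) Noise-stable classifiers.** $h$ is $\{0,1\}$-valued and, for independent $X,Z\sim\gamma$,
$$\mathbb E\big|h(X)-h(\sqrt{1-t^2}X+tZ)\big|\le 2St\qquad(0\le t\le1).\tag{1}$$

In (II) and (III), $f$ also returns hard labels and $\delta=0$.

Class (II) contains every Boolean function of $m$ halfspaces, with $S=m$. It also contains every thresholded ReLU network with $L$ hidden layers of width $w$, with $m=w$ and $S=2(w+1)^{3L}$. All three classes satisfy (1). Appendix A verifies these last two facts. Sets with smooth boundary and Gaussian surface area at most $S$ also satisfy (1) [16].

## 3 A General Framework for Local Mitigation

The plan is to replace $x$ by a random input that has the same true label but is unlikely to fall in any small set chosen by the vendor. All proofs are in the appendix.

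### 3.1 Sufficiency of First-Order Information

Fix $\sigma\in(0,1)$ and $\rho=\sqrt{1-\sigma^2}$. With $Z\sim\gamma$, define
$$g(a)=\mathbb E\,h(\rho a+\sigma Z),\qquad u(a)=\mathbb E\,[h(\rho a+\sigma Z)Z].$$
Differentiating the Gaussian density, as in [1], gives $\nabla g=(\rho/\sigma)u$. Also $u(a)\in V$ and $\|u(a)\|\le1$.

Draw independent *anchors* $a_1,\dots,a_J\sim\gamma$, and let $U$ be the matrix with rows $u(a_j)^T$.

**Proposition 1.** *Let $h$ have rank at most $m$ and satisfy (1). Let $x\sim\gamma$ and $\zeta=Ux+e$, where $e\sim\mathcal N(0,I_J)$. Let $x'$ be an independent draw from the conditional law of $x$ given $(U,\zeta)$. Then*
$$\mathbb E|h(x)-h(x')|\le4S\sigma+\frac2\sigma\sqrt{\frac mJ}.$$

Thus a dimension-free number of noisy directional derivatives nearly determines the label. No eigenvalue gap is required.

### 3.2 Mitigation Using First-Order Information

Estimating $U$ would be as expensive as learning. We avoid it by building $x'$ from fresh samples whose features we can measure. Section 4 supplies an estimate $\bar D(a,x)$ of $\langle u(a),x\rangle$, computed by querying $f$.

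**One run on input $x$.**

1. Draw $a_1,\dots,a_J,z_1,\dots,z_n\sim\gamma$ independently, and put $z_0=x$.
2. For $0\le i\le n$, set $\zeta_i=(\bar D(a_j,z_i))_{j\le J}+e_i$, with independent $e_i\sim\mathcal N(0,I_J)$.
3. Put $B=[\zeta_1\cdots\zeta_n]$ and $c^0=B^T(BB^T)^{-1}\zeta_0$. If $\|c^0\|>1$, return $0$.
4. Choose a unit vector $k\in\ker B$ by a fixed rule, and set $c=c^0+\sqrt{1-\|c^0\|^2}\,k$. Then $\|c\|=1$ and $Bc=\zeta_0$.
5. Round each coordinate of $c$ to the nearest multiple of $1/K$, and normalize the result to a unit vector $\tilde c$. Return $f(\sum_{i=1}^n\tilde c_iz_i)$.

The mitigator returns the average of $\lceil2\varepsilon^{-2}\ln(2/\alpha)\rceil$ independent runs.

**Theorem 1.** *Let $\varepsilon,\alpha\in(0,1/2]$ and $P=(2mS/\varepsilon)^C$. With the parameters in Appendix B, this algorithm is an $(\varepsilon,\alpha)$-mitigator with the guarantees in Table 1. Its running time is at most $Pd$ times the query bound.*

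**Table 1.** Guarantees. Query bounds are multiplied by $\log(2/\alpha)$.

| Class | Queries | Tolerated $\eta$ | Tolerated $\delta$ |
|---|---|---|---|
| (I) | $P$ | $1/2^{P}$ | $1/(P\sqrt d)$ |
| (II) | $P\log(2d)$ | $1/(P\sqrt d+2^P)$ | hard labels |
| (III) | $P\sqrt d$ | $1/(P\sqrt d+2^P)$ | hard labels |

A term exponential in $m$ is unavoidable for arbitrary Boolean functions of the projections (Theorem 4). For networks, we remove it by replacing Steps 3–5 with a fit of a small network to the features.

**Theorem 2.** *Suppose in addition that $h$ is a ReLU network of known depth $L$ and width $w$, with output thresholded or clipped to $[0,1]$. Then there is an $(\varepsilon,\alpha)$-mitigator satisfying Table 1 with $P=(2wLS/\varepsilon)^C$ and with $2^P$ replaced by $P$. Each run solves one empirical risk minimization problem whose size is independent of $d$.*

**Corollary 2.1.** *Fix the depth. Thresholded ReLU networks of width $w$, with arbitrary weights, can be mitigated with $\mathrm{poly}(w/\varepsilon)\log(2d)\log(2/\alpha)$ hard-label queries, at tolerated error rate $1/(\mathrm{poly}(w/\varepsilon)\sqrt d)$.*

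**Discussion.** The security proofs use no structure of $h$. If the structural assumption is wrong, accuracy may be lost, but the vendor gains no control over the output.

## 4 Secure Estimation of First-Order Information

A typical input has length $\sqrt d$, while a Gaussian can be shifted only a constant distance before it becomes atypical. We must therefore differentiate with a step of order $d^{-1/2}$. Fix $\beta\in(0,1/6]$ and put $\tau=\beta^5/\sqrt d$.

Given $a$ and $x$, draw independent $Z,Z'\sim\gamma$ and define the circles
$$y_t(\theta)=\rho a+\sigma\Big(\sqrt{1-t^2}\,(Z\cos\theta+Z'\sin\theta)+tx\Big).$$
We say $y_\tau(\theta)$ **passes the guard** if $\sigma\tau\langle y_\tau(\theta),x\rangle\le1$. If it passes, set
$$\tilde\Delta(\theta)=f(y_\tau(\theta))-f(y_0(\theta)).$$
Otherwise set $\tilde\Delta(\theta)=0$ without querying. The guard bounds a likelihood ratio, which gives the following.

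**Proposition 2.** *Let $a\sim\gamma$. For every $x$, every $\theta$ and every measurable set $E$,*
$$\Pr[y_0(\theta)\in E]=\gamma(E),\qquad\Pr[y_\tau(\theta)\in E\text{ and passes the guard}]\le4\gamma(E).$$

**Difference Estimator.** For classes (I) and (III), we use $D=\tilde\Delta(0)/\tau$.

**Bisection Estimator.** With hard labels, $\tilde\Delta$ is almost always zero. For class (II), we first locate where it can be nonzero. Choose spacings
$$\kappa\in(\beta^3/2,\beta^3],\qquad\lambda\in[\tau/\beta,2\tau/\beta),$$
each equal to $2\pi$ divided by a power of two.

Query $f(y_0(\theta))$ on the grid $\kappa\mathbb Z$. In each cell whose endpoint labels differ, bisect, preserving the two endpoint labels, until a *window* $[\theta_i,\theta_i+\lambda]$ remains. Draw $\omega$ uniformly from $[0,1]$ and return
$$D=\frac{\lambda}{2\pi\tau}\sum_{\text{windows }i}\tilde\Delta(\theta_i+\omega\lambda).$$

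Bisection can miss thin regions whose boundaries account for a constant share of $\int|\tilde\Delta|$. We show that the two sides of a missed region move almost in parallel, so their contributions nearly cancel.

A **candidate** is a point that an estimator, with its coins fixed, might query for some oracle. Security is governed by the number of candidates, and cost by the number of queries.

**Table 2.** Bounds for one draw of $D$.

| Class | Second moment $v$ | Queries | Candidates |
|---|---|---|---|
| (I) | $2S^2$ | $2$ | $2$ |
| (II) | $16\beta^{-8}$ | $4\pi\beta^{-3}(3+\log_2(\sqrt d/\beta))$ | $6\pi\beta^{-4}\sqrt d$ |
| (III) | $2S/\tau$ | $2$ | $2$ |

**Theorem 3.** *The counts in Table 2 hold for every oracle. If the oracle is $h$ and $a,x\sim\gamma$ are independent, then $\mathbb ED^2\le v$. In that case the average $\bar D(a,x)$ of $R=\lceil v/\beta^2\rceil$ independent draws satisfies*
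$$\mathbb E\big|\bar D(a,x)-\langle u(a),x\rangle\big|\le C(m+S^2)\beta^{1/6}.$$

## 5 Optimality Results

**Theorem 4.** *Let $\varepsilon,\alpha\le1/100$ and $0<\eta<1$. Consider any $(\varepsilon,\alpha)$-mitigator with tolerance $(\eta,\delta)$.*

1. *For halfspaces, $\eta<2/\sqrt d$, regardless of the number of queries.*
2. *For 1-Lipschitz scores of rank one, $\delta<4\sqrt{2\ln(2/\eta)/d}$.*
3. *For arbitrary Boolean functions of $m\le d$ halfspaces, $\eta<2^{-m}$.*
4. *For halfspaces with $\eta>2e^{-d/2}$, the worst-case number of queries is at least $\frac12\log_2\frac d{\ln(2/\eta)}-1$. If the queries are non-adaptive, it is at least $\frac12\sqrt{d/\ln(2/\eta)}$.*

Fix $m,S$ and small $\varepsilon,\alpha$. Then the best tolerance for piecewise-linear classifiers is $\Theta(d^{-1/2})$, and the query complexity at that tolerance is $\Theta(\log d)$. For scores, the best $\delta$ at a small constant $\eta$ is $\Theta(d^{-1/2})$. For class (III), querying all candidates gives a non-adaptive mitigator that is optimal among non-adaptive ones up to a factor $O(\sqrt{\log d})$.

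## 6 Conclusion and Future Work

First-order information gives neural networks a form of random self-reducibility, and hence local mitigation with optimal dependence on the dimension. Several limitations remain. The proofs need Gaussian inputs, and the polynomial $P$ has large degree. The minimization in Theorem 2 need not run in time polynomial in the width. The lower bounds concern mitigators that, like ours, receive no trusted labels. Finally, we do not know the adaptive query complexity of class (III).

## Broader Impact

These results limit how much a vendor can influence an individual prediction. They do not remove errors or adversarial examples belonging to the canonical model $h^\circ$, and they should not be read as guarantees for non-Gaussian data.

# Appendix

## A Mathematical Preliminaries

We use the following standard facts.

**Gaussian Facts.**

- $\mathrm{TV}(\mathcal N(\mu,\Sigma),\mathcal N(\mu',\Sigma))\le\|\Sigma^{-1/2}(\mu-\mu')\|$.
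- Under $\mathcal N(\mu,\Sigma)$, the Poincaré inequality states that $\operatorname{Var}g\le\mathbb E[\nabla g^T\Sigma\nabla g]$.
- A $J\times n$ standard Gaussian matrix $B$ with $n>J+1$ has $\mathbb E(BB^T)^{-1}=I/(n-J-1)$.
- If $F=\sum_kF_k$ is the Hermite decomposition by degree, then $\mathbb E_ZF(tx+\sqrt{1-t^2}Z)=\sum_kt^kF_k(x)$ in $L^2(\gamma)$.

**Uniform Convergence.** ReLU networks with $W$ parameters and $L$ layers have pseudo-dimension $O(WL\log W)$, and the same bound holds for the VC dimension of their thresholds [17]. For a $[0,1]$-valued class of pseudo-dimension $p$ and labels in $[-1,2]$, the expected largest gap between empirical and true absolute loss on $n$ samples is at most $C\sqrt{p/n}$.

**Lemma 1.** *Classes (I) and (II) satisfy (1). In class (I), the difference in (1) has second moment at most $2S^2t^2$. A thresholded ReLU network with $L$ hidden layers of width $w$ lies in class (II) with $m=w$ and $S=2(w+1)^{3L}$.*

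*Proof.* Put $r=\sqrt{1-t^2}$. In class (I), the second moment is
$$2\sum_k(1-r^k)\|h_k\|_2^2\le2(1-r)\,\mathbb E\|\nabla h\|^2\le2S^2t^2,$$
which implies (1).

In class (II), take $T(c)=c_1X+c_2Z$ and a horizontal unit circle contained in none of the $S$ planes. It meets them in at most $2S$ points, and $\theta\mapsto h(X\cos\theta+Z\sin\theta)$ is constant between these points. A uniformly placed arc of length $\arcsin t$ contains one of them with probability at most $S\arcsin(t)/\pi\le St/2$. Its endpoints have the joint law appearing in (1).

For a network, the first layer gives rank at most $w$. Since $w$ planes cut a convex region of $\mathbb R^3$ into at most $(w+1)^3$ cells, the first $l$ layers composed with $T$ are affine on each of at most $(w+1)^{3l}$ convex regions. Each region contributes at most $w$ planes at the next layer, or one plane at the output. The total is at most $\sum_{l<L}w(w+1)^{3l}+(w+1)^{3L}\le2(w+1)^{3L}$. ∎

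## B Proofs for the General Framework

### B.1 Proof of Proposition 1

Given $(U,\zeta)$, the law of $x$ is $\mathcal N(A\zeta,\Sigma)$, where
$$\Sigma=(I+U^TU)^{-1},\qquad A=\Sigma U^T.\tag{2}$$
Applying the Poincaré inequality conditionally gives
$$\mathbb E(g(x)-g(x'))^2=2\,\mathbb E\operatorname{Var}(g(x)\mid U,\zeta)\le\frac2{\sigma^2}\,\mathbb E[u^T\Sigma u],\qquad u=u(x).$$

Let $G=U^TU+uu^T$ and $q=u^T\Sigma u\le1$. By the Sherman–Morrison formula, $u^T(I+G)^{-1}u=q/(1+q)\ge q/2$. The vectors $u(a_1),\dots,u(a_J),u(x)$ are i.i.d. and lie in $V$. By exchangeability,
$$\mathbb E\,u^T(I+G)^{-1}u=\frac{\mathbb E\operatorname{tr}(G(I+G)^{-1})}{J+1}\le\frac mJ.$$
Hence $\mathbb E|g(x)-g(x')|\le(2/\sigma)\sqrt{m/J}$. Both $x$ and $x'$ have law $\gamma$, and (1) gives $\mathbb E_\gamma|h-g|\le2S\sigma$. The triangle inequality finishes the proof. ∎

### B.2 Proof of Theorem 1

We use Proposition 2 and Theorem 3, which are proved in Appendix D. Set
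$$\sigma=\frac\varepsilon{20S},\quad J=\Big\lceil\frac{100m}{\sigma^2\varepsilon^2}\Big\rceil,\quad n=J+1+\Big\lceil\frac{5J}\varepsilon\Big\rceil,\quad K=\Big\lceil\frac{10n\sqrt J}\varepsilon\Big\rceil.$$
Choose $\beta$ so that the error in Theorem 3 is at most $\varepsilon/(5(n+1)J)$. Then $J,n,K$ and $1/\beta$ can all be taken polynomial in $mS/\varepsilon$.

Let $M_1^f(x)$ denote one run, and define $h^\circ(x)=\mathbb EM_1^h(x)$.

**Accuracy.** Take $x\sim\gamma$ and oracle $h$. In the *ideal experiment*, replace Step 2 by $\zeta_i=Uz_i+e_i$. Condition on everything except the $e_i$, and apply the Gaussian total variation bound. The real and ideal laws of $(U,(z_i),(\zeta_i))$ differ by at most
$$\sum_{i,j}\mathbb E|\bar D(a_j,z_i)-\langle u(a_j),z_i\rangle|\le\varepsilon/5.\tag{3}$$
We now work in the ideal experiment.

Given $U$, the $\zeta_i$ are i.i.d. centered nondegenerate Gaussians. The quantity $\|c^0\|^2=\zeta_0^T(BB^T)^{-1}\zeta_0$ is unchanged by whitening them, so its mean is $J/(n-J-1)\le\varepsilon/5$. Step 3 therefore aborts with probability at most $\varepsilon/5$.

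Condition on $U$ and all the $\zeta_i$, and suppose there is no abort. This fixes $c$ and $\tilde c$. The $z_i$ are then independent, with laws $\mathcal N(A\zeta_i,\Sigma)$. Since $\|\tilde c\|=1$, the final query has law $\mathcal N(AB\tilde c,\Sigma)$ and is conditionally independent of $x$. The point $x'$ of Proposition 1 has law $\mathcal N(ABc,\Sigma)$.

By (2), $\Sigma^{-1/2}A$ has operator norm at most one. Also $\|\tilde c-c\|\le\sqrt n/K$. The two laws thus differ in total variation by at most $\|B\|_F\sqrt n/K$. Each entry of $B$ has second moment at most $2$, so this bound has mean at most $n\sqrt{2J}/K\le\varepsilon/5$.

Proposition 1 contributes at most $2\varepsilon/5$. Adding the four errors,
$$\mathbb E|h^\circ(x)-h(x)|\le\mathbb E|M_1^h(x)-h(x)|\le\varepsilon.$$

**Security.** Now let $x$ be arbitrary, and let $E=\{|f-h|>\delta\}$. Draw all coins except the $e_i$. They determine the candidates of every estimator. They also determine at most $(2K+1)^n$ possible final queries, one for each possible value of $\tilde c$. This list does not depend on the oracle, and its length is at most
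$$N=(n+1)JR\cdot(\text{candidates per draw})+(2K+1)^n.$$

For each fixed unit vector $\tilde c$, the point $\sum_i\tilde c_iz_i$ has law $\gamma$. For the candidates of $\bar D(a_j,z_i)$, apply Proposition 2 conditionally on $z_i$ and $\omega$. A union bound shows that the list meets $E$ with probability at most $4N\eta$.

Suppose the list avoids $E$. With hard labels, the runs with oracles $f$ and $h$ are identical. With scores, each $\bar D$ changes by at most $2\delta/\tau$. We can then couple the noise $e_i$ so that all the $\zeta_i$ agree, except with probability at most $2(n+1)J\delta/\tau$. When they agree, the outputs differ by at most $\delta$. Consequently,
$$|\mathbb EM_1^f(x)-h^\circ(x)|\le4N\eta+3(n+1)J\delta/\tau.\tag{4}$$

By Table 2, the first term of $N$ is $\mathrm{poly}(mS/\varepsilon)$ in class (I), and $\mathrm{poly}(mS/\varepsilon)\sqrt d$ in classes (II) and (III). The second term is $2^{\mathrm{poly}(mS/\varepsilon)}$. For a large enough exponent in $P$, the tolerances in Table 1 make (4) at most $\varepsilon/2$.

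By Hoeffding's inequality, the average of the runs is within $\varepsilon/2$ of $\mathbb EM_1^f(x)$ with probability at least $1-\alpha$. This proves security.

**Cost.** A run makes $(n+1)JR$ estimator draws and one final query, so Table 2 gives the query bounds. Each estimator query takes $O(d)$ operations to form. Steps 3–5 take $O(nd)+\mathrm{poly}(n)$ operations. ∎

### B.3 Proof of Theorem 2 and Corollary 2.1

Keep $\sigma$ and $J$, with $m=w$. Let $\mathcal H_J$ be the networks of the given architecture with $J$ inputs. Their pseudo-dimension is at most some $p=\mathrm{poly}(J,w,L)$. Take $n=\lceil Cp/\varepsilon^2\rceil$, and choose $\beta$ as before for this $n$.

After Steps 1–2, form labels $\ell_i=f(z_i)+\epsilon_i$ for $1\le i\le n$, where the $\epsilon_i$ are independent and uniform on $[-\varepsilon/20,\varepsilon/20]$. Find $\hat h\in\mathcal H_J$ minimizing $\frac1n\sum_i|\hat h(\zeta_i)-\ell_i|$ to within $\varepsilon/10$. Return $\hat h(\zeta_0)$. Define $h^\circ$ as the expected output with oracle $h$.

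*Accuracy.* Passing to the ideal experiment costs $\varepsilon/5$, by (3). Given $U$, the pairs $(\zeta_i,h(z_i))$ for $0\le i\le n$ are i.i.d.

In Proposition 1, write $x'=A\zeta+\xi$, where $\xi$ is independent of $(x,\zeta)$ given $U$. For some value of $\xi$, the predictor $\zeta\mapsto h(A\zeta+\xi)$ has error at most $\mathbb E[|h(x)-h(x')|\mid U]$. This predictor belongs to $\mathcal H_J$. Hence the best error in $\mathcal H_J$, averaged over $U$, is at most $2\varepsilon/5$.

Label noise adds at most $\varepsilon/10$, approximate minimization adds $\varepsilon/10$, and uniform convergence adds $\varepsilon/5$. The total is at most $\varepsilon$.

*Security.* The $(2K+1)^n$ final candidates are replaced by $z_1,\dots,z_n$. If the list avoids $E$, the noisy labels under $f$ and $h$ can be coupled to agree except with probability $10n\delta/\varepsilon$. The output is a function of the noisy features and labels. Thus (4) holds with the smaller $N$ and an additional term $10n\delta/\varepsilon$. Averaging runs proves the theorem. The corollary follows from Lemma 1. ∎

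## C Theoretical Case Study: A Single Neuron

We prove Theorem 4. Definition 1 implies $\mathbb E|M^f(x)-h^\circ(x)|\le0.02$ for every admissible $f$ and every $x$. Put $\mu_h(x)=\mathbb EM^h(x)$. Then $\mathbb E_\gamma|\mu_h-h|\le0.03$. Moreover, $|\mu_h-\mu_{h'}|\le0.04$ everywhere whenever $h,h'\in\mathcal H$ are $(\eta,\delta)$-close.

Suppose $h,h'\in\mathcal H$ are random, and each is separately independent of $x\sim\gamma$. If they are close and $|h(x)-h'(x)|=1$, then
$$|\mu_h(x)-h(x)|+|\mu_{h'}(x)-h'(x)|\ge0.96.$$
The left side has mean at most $0.06$, so
$$\Pr\big[h,h'\text{ are }(\eta,\delta)\text{-close and }|h(x)-h'(x)|=1\big]\le1/16.\tag{5}$$

**Part 1.** Let $w$ be a uniform unit vector, $\hat x=x/\|x\|$, and $w'=w-2\langle w,\hat x\rangle\hat x$. Then $w'$ is also uniform and independent of $x$. The halfspaces through the origin with normals $w$ and $w'$ disagree at $x$ almost surely. Their Gaussian distance is $\frac2\pi\arcsin|\langle w,\hat x\rangle|\le|\langle w,\hat x\rangle|$. By Chebyshev's inequality, $|\langle w,\hat x\rangle|\le2/\sqrt d$ with probability at least $3/4$. Thus $\eta\ge2/\sqrt d$ contradicts (5).

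**Part 2.** With the same $w,w'$, use $\frac12+\langle w,\cdot\rangle$ and $\frac12+\langle w',\cdot\rangle$, clipped to $[0,1]$. They differ by $1$ at $x$ when $|\langle w,x\rangle|\ge\frac12$, which has probability above $0.6$.

When $|\langle w,\hat x\rangle|\le2/\sqrt d$, they differ at any $z$ by at most $4|\langle z,\hat x\rangle|/\sqrt d$. Outside a set of Gaussian measure $\eta$, this is at most $4\sqrt{2\ln(2/\eta)/d}$. Both events hold with probability at least $0.35$, so (5) gives the claim.

**Part 3.** Let $h$ be a uniformly random Boolean function of the signs of the first $m$ coordinates. Obtain $h'$ by flipping its value on the sign pattern of $x$. Then $h'$ is also uniform and independent of $x$, and the two functions have distance $2^{-m}$. Apply (5).

**Part 4.** Let $w,x\sim\gamma$ be independent, and let $h_w(z)=\mathbf 1\{\langle w,z\rangle>0\}$. Put
$$\vartheta=\sqrt{2\ln(2/\eta)/d}<1,\qquad\Omega=\{z:|\langle z,\hat x\rangle|\le\vartheta\|z\|\}.$$
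The spherical cap bound gives $\gamma(\Omega^c)\le2e^{-d\vartheta^2/2}=\eta$. Thus $f=h_w\mathbf 1_\Omega$ is admissible, and $\mathbb E|M^f(x)-h_w(x)|\le0.03$. The rounded output therefore equals $h_w(x)$ with probability at least $0.94$.

Let $w^\perp$ be the projection of $w$ onto $x^\perp$, and let $f_0=h_{w^\perp}\mathbf 1_\Omega$. Given $x$, this oracle is independent of $h_w(x)$, so with oracle $f_0$ the success probability is $1/2$.

A nonzero $z\in\Omega$ makes an angle at most $\arcsin\vartheta$ with its projection onto $x^\perp$. Hence for every fixed $z$,
$$\Pr_w[f(z)\ne f_0(z)]\le\arcsin(\vartheta)/\pi\le\vartheta/2.$$

Fix $x$ and the coins of a $Q$-query mitigator. Its decision tree contains at most $N=2^Q$ query points, or $N=Q$ if it is non-adaptive. A union bound gives $0.94\le\frac12+N\vartheta/2$. Therefore $N\ge0.88/\vartheta\ge\frac12\sqrt{d/\ln(2/\eta)}$, which proves both claims. ∎

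## D Proofs for Secure Estimation of First-Order Information

### D.1 Proof of Proposition 2

The point $y_0(\theta)$ has law $\gamma$. With $s=\sigma\tau$, the point $y_\tau(\theta)$ has law $\mathcal N(sx,(1-s^2)I)$. Its density relative to $\gamma$ is
$$(1-s^2)^{-d/2}\exp\Big(\frac{\|y\|^2}2-\frac{\|y-sx\|^2}{2(1-s^2)}\Big)\le(1-ds^2)^{-1/2}e^{s\langle y,x\rangle}.$$
Since $ds^2\le1/2$, this is at most $\sqrt2\,e<4$ at points that pass the guard. ∎

### D.2 What Bisection Misses

For the rest of the appendix, the oracle is $h$ and $a,x\sim\gamma$ are independent. Write $\Delta(\theta)=h(y_\tau(\theta))-h(y_0(\theta))$ for the unguarded difference.

**Lemma 2.** *In class (II), let $\mathcal W$ be the union of the windows. Then*
$$\mathbb E\Big|\frac1\tau\int_{\mathcal W^c}\Delta(\theta)\,d\theta\Big|\le CS^2\beta^{1/6}.$$

*Proof.* **Reduction to a sphere.** In distribution, $[Z\ Z'\ x]=YO$, where $Y$ is a $d\times3$ standard Gaussian matrix and $O$ is an independent uniform orthogonal matrix. Condition on $a$ and $Y$. Then
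$$H(c)=h(\rho a+\sigma YOc)$$
is a uniformly rotated copy of a fixed function, constant on the cells of at most $S$ distinct planes. Its value at the point of the unit sphere with height $t$ and longitude $\theta$ is $h(y_t(\theta))$.

Discard planes that miss the sphere. Consider one remaining plane. It has an offset $b\in[-1,1]$ and a unit normal with height $\nu$ and longitude $\varphi$. Here $\nu$ is uniform on $[-1,1]$, and $\varphi$ is uniform and independent of $\nu$.

One side of this plane meets the latitude circle at height $t$ in an arc centered at $\varphi$, of half-length
$$\psi(t)=\arccos\frac{b-t\nu}{\sqrt{(1-\nu^2)(1-t^2)}},$$
where the argument is clipped to $[-1,1]$. Define
$$q(t)=(1-b^2)(1-t^2)-(\nu-bt)^2=1-b^2-\nu^2+2b\nu t-t^2.$$
If $q(t)<0$, the plane misses that latitude circle and $\psi'(t)=0$. If $q(t)>0$, it crosses the circle twice, and
$$\psi'(t)=\frac{\nu-bt}{(1-t^2)\sqrt{q(t)}}.\tag{6}$$

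**A moment bound.** For $|t|\le1/2$, substitute $\nu-bt=s\sqrt{(1-b^2)(1-t^2)}$ in (6). This gives
$$\mathbb E|\psi'(t)|^{3/2}\le C\int_{-1}^1(1-s^2)^{-3/4}ds\le C.$$
Almost surely $\psi$ is continuous, piecewise monotone, and smooth off finitely many points. Minkowski's inequality therefore gives $\|\psi(\tau)-\psi(0)\|_{L^{3/2}}\le C\tau$.

Apart from finitely many $\theta$, the inequality $\Delta(\theta)\ne0$ requires some plane to separate the two points. Hence $\int|\Delta|\le2\sum_{\text{planes}}|\psi(\tau)-\psi(0)|$, and
$$\Big\|\frac1\tau\int_0^{2\pi}|\Delta|\,d\theta\Big\|_{L^{3/2}}\le CS.\tag{7}$$

**A good event.** We impose three conditions.

(a) *Every plane has $|q(0)|\ge\beta$.* This fails with probability at most $S\sqrt{2\beta}$. Since $|q(t)-q(0)|\le3|t|$, each plane then either misses the band $|t|\le\beta/6$, or crosses it in two disjoint curves $\theta=\varphi\pm\psi(t)$. By (6), these satisfy
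$$|\psi'|\le C_0\beta^{-1/2},\qquad|\psi''|\le C_0\beta^{-3/2}$$
for an absolute constant $C_0$.

(b) *No point of the band lies on two planes.* The sphere has at most $S^2$ such points, each with uniformly distributed height. This fails with probability at most $S^2\beta$.

(c) *No equator crossing $\varphi\pm\psi(0)$ is within $C_0\tau\beta^{-1/2}$ of the grid $\lambda\mathbb Z$.* Since $\varphi$ is uniform and $\lambda\ge\tau/\beta$, this fails with probability at most $4C_0S\sqrt\beta$.

The total failure probability is at most $CS^2\sqrt\beta$. By (7) and Hölder's inequality, failure contributes at most $CS(S^2\sqrt\beta)^{1/3}\le CS^2\beta^{1/6}$ to the expectation.

**Cancellation on the good event.** The curves are now pairwise disjoint throughout the band, and $H$ is constant between consecutive curves. Keep only the curves across which $H$ changes. By (c), none meets a longitude in $\lambda\mathbb Z$ while $0\le t\le\tau$.

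Bisection preserves endpoint labels. Thus $\mathcal W^c$ splits into arcs of length at most $\kappa$, each with endpoints in $\lambda\mathbb Z$ and equal labels at its two ends. Each arc contains an even number of the retained curves. Pair them consecutively, obtaining at most $S$ pairs in all.

Let $G(t)$ be the angular gap of one pair. Throughout the band, $G>0$ and $|G''|\le2C_0\beta^{-3/2}$. Also $G(0)\le\kappa\le\beta^3$. Taylor's theorem at the heights $\pm\beta^2$, both of which lie in the band, gives
$$0\le\beta^3\pm\beta^2G'(0)+C_0\beta^{5/2}.$$
Hence $|G'(0)|\le C\sqrt\beta$. Since $\tau\le\beta^2$, a second application gives $|G(\tau)-G(0)|\le C\tau\sqrt\beta$.

For $0\le t\le\tau$, the integral of $H$ over one arc at height $t$ equals either the sum of that arc's gaps, or the arc's length minus that sum. Which case holds does not depend on $t$. Therefore $|\int_{\mathcal W^c}\Delta|\le CS\tau\sqrt\beta$. Adding the contribution of the failure event and averaging over $a,Y$ proves the lemma. ∎

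### D.3 Proof of Theorem 3

**Counts.** The difference estimator uses at most two points. Bisection has $2\pi/\kappa$ coarse cells, each costing at most $3+\log_2(\kappa/\lambda)$ queries. Its candidates are the points $y_0(i\lambda)$, the points $y_0((i+\omega)\lambda)$, and those $y_\tau((i+\omega)\lambda)$ that pass the guard. There are at most $6\pi/\lambda$ of them. This gives the counts in Table 2 for any oracle.

**Second moments.** The points $y_0(\theta)$ and $y_\tau(\theta)$ are standard Gaussian vectors with correlation $\rho^2+\sigma^2\sqrt{1-\tau^2}\ge\sqrt{1-\tau^2}$. By (1),
$$\mathbb E|\Delta(\theta)|\le2S\tau.\tag{8}$$
This gives $\mathbb ED^2\le2S/\tau$ in class (III). Lemma 1 gives $\mathbb ED^2\le2S^2$ in class (I). In class (II), we always have $|D|\le\lambda/(\kappa\tau)\le4\beta^{-4}$.

**Higher-order terms.** Fix $a$ and let $F(z)=h(\rho a+\sigma z)$. Its first Hermite component is $F_1(x)=\langle u(a),x\rangle$. For every $\theta$,
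$$\mathbb E[\Delta(\theta)\mid a,x]=\sum_{k\ge1}\tau^kF_k(x).$$
Since $\sum_k\|F_k\|_2^2\le1$, orthogonality yields
$$\mathbb E\Big|\frac1\tau\mathbb E[\Delta(\theta)\mid a,x]-\langle u(a),x\rangle\Big|\le\tau.\tag{9}$$

**Effect of the guard.** Put $s=\sigma\tau$ and write $y_\tau(\theta)=sx+\sqrt{1-s^2}\,W$, where $W\sim\gamma$ is independent of $x$. The contribution of a $k$-dimensional subspace to $s\langle y_\tau(\theta),x\rangle$ has second moment
$$s^2k\,(1+s^2(k+1))\le2\tau^2k.$$
It therefore exceeds $1/2$ with probability at most $8\tau^2k$.

If the guard fails, this happens for $V$ or for $V^\perp$. The event for $V^\perp$ is independent of $\Delta(\theta)$, because $\Delta(\theta)$ depends only on projections onto $V$. Using (8),
$$\frac1\tau\mathbb E|\Delta(\theta)-\tilde\Delta(\theta)|\le8m\tau+16S\tau^2d.\tag{10}$$

**Combining the errors.** For the difference estimator, (9) and (10) bound the bias. For the bisection estimator, averaging over $\omega$ gives $(2\pi\tau)^{-1}\int_{\mathcal W}\tilde\Delta$. Replace $\tilde\Delta$ by $\Delta$ using (10), extend the integral to the whole circle using Lemma 2, and apply (9). Since $\tau=\beta^5/\sqrt d$, in every class
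$$\mathbb E\big|\mathbb E[D\mid a,x]-\langle u(a),x\rangle\big|\le C(m+S^2)\beta^{1/6}.$$
Finally, the $R$ draws are independent given $(a,x)$, so $\mathbb E|\bar D-\mathbb E[D\mid a,x]|\le\sqrt{v/R}\le\beta$. ∎
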